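# THE COMMUNICATION COST OF OVERPARAMETERIZED NEURAL NETWORKS: SHARING SKETCHED DATA IS OPTIMAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to logarithmic factors, how many bits $M$ agents must exchange to learn a norm-bounded ReLU network of unrestricted width from $N$ i.i.d. samples in dimension $d$. All layers are trainable. To reach the centralized excess risk $\mathcal O(1/\sqrt N)$, the necessary and sufficient number of bits per agent is $\tilde\Theta\big(\frac NM\min\{d,\sqrt N\}\big)$ for a well-specified model and $\tilde\Theta\big(\frac NM\min\{d,N\}\big)$ in the agnostic case. This holds at every fixed depth once $d$ and $M$ exceed a power of $\log N$. The upper bounds use one round, in which each agent sends either its rounded data or the signs of random projections of its data. The lower bounds allow arbitrary messages and unlimited interaction, and do not require consensus. Hence no method that exchanges parameters or gradients can save more than logarithmic factors in the worst case. We obtain these results by finding the minimax risk for every communication budget.

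## 1 INTRODUCTION

Most decentralized training methods exchange parameters or gradients, and these messages grow with the model. The multi-agent kernel approximation paper (Anonymous, cited below as MAKA) proposed an alternative. Each agent broadcasts, once, the signs of random projections of its inputs, and then learns locally. For generalized inner-product (GIP) kernels, which include the neural tangent kernel, $\mathcal O(N^2/M)$ bits per agent give excess risk $\mathcal O(1/\sqrt N)$.

MAKA asks for the least information exchange that gives the best performance on overparameterized problems, and presents its kernel results as a partial answer. Two things remain open there. A kernel model has fixed features, so it does not cover networks that learn their features. There is also no lower bound, so an iterative method might be much cheaper. This leads to the following question.

**(Q)** When all layers of an arbitrarily wide network are learned, can any protocol communicate substantially less than a one-shot sketch of the data?

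We show that for norm-bounded ReLU networks the answer is no.

Table 1: Communication per agent for excess risk $\mathcal O(1/\sqrt N)$, omitting logarithmic factors. The last two rows assume that $d$ and $M$ exceed a power of $\log N$.

| Model | Reference | Sufficient | Shown necessary |
|---|---|---|---|
| GIP kernels | MAKA | $N^2/M$ bits | no |
| Random feature kernels | MAKA | $N\sqrt N/M$ real values | no |
| Linear predictors, Lipschitz loss | Acharya et al. (2019) | $N$ bits | no |
| ReLU networks, well specified | This work | $\frac NM\min\{d,\sqrt N\}$ bits | **yes** |
| ReLU networks, agnostic | This work | $\frac NM\min\{d,N\}$ bits | **yes** |

**[Sign sketches suffice for feature learning]** The messages of MAKA, with a different local learner, attain the centralized rate for fully trained networks. A well-specified model needs only $\sqrt N$ signs per sample.

**[Interaction does not help]** Our main contribution is a matching lower bound for all protocols. It holds even when the input distribution is public, local computation is unlimited, and only one agent has to succeed.

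**[The full trade-off]** We find the minimax risk for every budget. In high dimension, consider an excess risk $\epsilon$ that the pooled data can reach and a single agent cannot. It costs $\tilde\Theta(\epsilon^{-3})$ bits in total for a well-specified model and $\tilde\Theta(\epsilon^{-4})$ bits otherwise.

Appendix A discusses earlier work.

**Notations:** We write $[M]=\{1,\dots,M\}$ and $\sigma(u)=\max\{u,0\}$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between lines. A tilde on $\mathcal O,\Omega,\Theta$ hides powers of $\log N$.

## 2 PROBLEM STATEMENT

Each of $M$ agents holds $n$ independent samples from an unknown distribution of $(x,y)\in\mathbb S^{d-1}\times[-1,1]$. Put $N=nM$ and $\mathcal L(f)=\frac12\mathbb E(f(x)-y)^2$. For a depth $L\ge2$, let

$$\mathcal F(r)=\Big\{x\mapsto W_L\,\sigma(W_{L-1}\cdots\sigma(W_1x))\ :\ \prod_{j=1}^L\|W_j\|_F\le r\Big\}.$$

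The output is scalar, and the hidden widths are arbitrary finite numbers. By homogeneity, the constraint is equivalent to a bound on the weight decay penalty. The *excess risk* of a function $\hat f$ is $\mathcal L(\hat f)-\inf_{f\in\mathcal F(1)}\mathcal L(f)$.

**Definition 2.1. [$B$-bit protocol]** The agents share an unlimited random seed that is independent of the data. They write at most $B$ bits in total on a public board. The seed and the board determine who writes next, and the bit written may also depend on the writer's data. Finally, each agent $m$ outputs a function $\hat f_m$ computed from the seed, the board and its own data. □

This model can simulate any communication graph, with or without a server. The outputs need not agree and need not be networks.

We study two settings, indexed by an exponent $p$.

- **Well specified ($p=1/2$):** $\mathbb E[y\mid x]$ equals some $f\in\mathcal F(1)$ almost surely.
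- **Agnostic ($p=1$):** the distribution is arbitrary.

Let $\mathcal E_p(n,M,d,B)$ be the infimum, over $B$-bit protocols, of the worst expected excess risk over agents and over distributions in setting $p$.

## 3 THE PROPOSED ALGORITHM

For independent $\omega_1,\dots,\omega_P\sim\mathcal N(0,I_d)$ taken from the seed, define the sketch

$$\zeta(x)=P^{-1/2}\big(\operatorname{sign}\langle\omega_j,x\rangle\big)_{j\in[P]}\in\mathbb S^{P-1}.$$

These are the bits that MAKA uses to estimate angles. Here they are the input to a network.

**Algorithm 1** One-Shot Network Learning from Sketches

1. Fix $N'\le N$ of the samples in advance, spread evenly over the agents.
2. For each of them, its owner broadcasts $\zeta(x)$ and a random sign $\tilde y$ with mean $y$.
3. Each agent finds a network $\hat g\in\mathcal F(2)$ on $\mathbb R^P$ whose empirical loss on the pairs $(\zeta(x),\tilde y)$ is within $1/N'$ of the infimum.
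4. **Return** $\hat f=\hat g\circ\zeta$.

**[Communication]** The algorithm uses one round and $N'(P+1)$ bits, regardless of dimension, width and depth.

**[Low-dimensional variant]** When $d$ is small, let $\zeta(x)$ instead be the nearest point of a fixed $1/N$-net of $\mathbb S^{d-1}$. A net with at most $(3N)^d$ points exists, so this costs $\mathcal O(d\log N)$ bits per sample.

## 4 MAIN RESULTS

We begin with the upper bound. Its two statements are proved in Appendix B.

**Lemma 4.1 (Network approximation).** *For every $f\in\mathcal F(1)$ there is a network $g$ on $\mathbb R^P$, depending on $\omega_1,\dots,\omega_P$, such that $\Pr[g\notin\mathcal F(2)]\le1/P$ and $\mathbb E\,|g(\zeta(x))-f(x)|^2\le\pi/(2P)$ for every $x\in\mathbb S^{d-1}$.*

**Theorem 4.2 (Generalization performance).** *In setting $p$, Algorithm 1 has expected excess risk at most $C\sqrt{L/N'}+CP^{-1/(2p)}$. Its low-dimensional variant has expected excess risk at most $C\sqrt{L/N'}$.*

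The lower bound rests on the following *hidden key problem*. A key $w$ is uniform on $\{\pm1\}^k$. Define

$$h_w(z)=\cos(\alpha\langle w,z\rangle),\qquad \alpha=\sqrt{2000\log N/k}.$$

Given $w$, each sample consists of a uniform $z\in\{\pm1\}^k$ and a label $y\in\{\pm1\}$ with mean $\delta h_w(z)$. For functions on the cube, write $\langle f,g\rangle=\mathbb E_z f(z)g(z)$.

**Theorem 4.3 (Hidden key).** *There are absolute constants $c_0,C_0>0$ such that the following holds for all sufficiently large $N$. Suppose that $C_0\log^3N\le k\le N$, $0<\delta\le1/2$, $B\le N^2$, and*

$$\max\{n,\,B/k\}\le\frac{c_0k}{\delta^2\log^6N}.\tag{1}$$

*If an agent in a $B$-bit protocol outputs $\hat f:\{\pm1\}^k\to[-1,1]$, then $\mathbb E|\langle\hat f,h_w\rangle|\le N^{-3}$.*

A single sample takes $k+1$ bits to send. The theorem therefore says that a transcript of $B$ bits is worth little more than $B/k$ samples, however many agents contribute to it.

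The proof is in Appendices C and D. Its idea is that only about $B/k$ samples, which we call hits, can influence the likelihood of a transcript. Adding their effects in absolute value would lose a factor $1/\delta$ in the bound on $B$. To obtain cancellation, we reveal the hits and show that this leaves the key hidden. Revealing them costs a constant multiple of the original budget. We compensate by splitting the agents into groups with smaller budgets, which gives an induction on the budget.

Embedding the hidden key problem in ReLU networks gives our main theorem. Define the *effective sample size*

$$N_\star=\max\Big\{n,\ \min\big\{N,\ \max\{B/d,\ B^{1/(1+p)}\}\big\}\Big\}.$$

**Theorem 4.4 (Minimax risk for every budget).** *Let $N$ be sufficiently large and $d\ge C\log^3N$. For every $L\ge2$, every $B\ge0$, every split $N=nM$, and both settings,*

$$\frac{c}{\log^6N}\cdot\frac1{\sqrt{N_\star}}\ \le\ \mathcal E_p(n,M,d,B)\ \le\ C\sqrt{L\log N}\cdot\frac1{\sqrt{N_\star}}.$$

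**Corollary 1 (Communication requirements).** *Fix $L\ge2$ and $a\ge C\sqrt L$. Let $N$ be sufficiently large, $d\ge C\log^3N$ and $M\ge Ca^2\log^{12}N$. The least budget $B^\star$ with $\mathcal E_p\le a/\sqrt N$ satisfies*

$$\frac{c}{a^4\log^{24}N}\,N\min\{d,N^p\}\ \le\ B^\star\ \le\ C\,N\min\{d\log N,\,N^p\}.$$

Both results are proved in Appendix E. For $d\ge N$, the cost per agent is $\tilde\Theta(N\sqrt N/M)$ bits in the well-specified setting and $\tilde\Theta(N^2/M)$ bits in the agnostic setting. Some condition on $M$ is needed, because for bounded $M$ each agent attains $\mathcal O(1/\sqrt N)$ alone.

**Remark 1 (The price of feature learning).** The agnostic bounds also hold for the hinge loss with binary labels; see Appendix E. For this loss, norm-bounded linear predictors on polynomially many fixed features can be learned at rate $1/\sqrt N$ with $\tilde{\mathcal O}(N)$ bits per agent (Acharya et al., 2019, Theorem 1). This covers linearized networks of polynomial size with bounded feature norm. For $d\ge N$, fully trained networks need $\tilde\Omega(nN)$ bits per agent. Learning the features thus multiplies the cost by at least the local sample size, up to logarithmic factors.

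**Remark 2 (Scope).** The results concern worst-case distributions and are tight only up to logarithmic factors. We do not claim that Step 3 of Algorithm 1 is computationally efficient or that the sketches are private. The lower bound is for networks, and it does not assert that the kernel bounds in Table 1 are tight.

## REFERENCES

J. Acharya, C. De Sa, D. J. Foster, and K. Sridharan. Distributed learning with sublinear communication. *ICML*, 2019.

Anonymous (MAKA). Decentralized learning for overparameterized problems: A multi-agent kernel approximation approach. Manuscript.

R. I. Arriaga and S. Vempala. An algorithmic theory of learning: Robust concepts and random projection. *Machine Learning*, 63, 2006.

W. Beckner. Inequalities in Fourier analysis. *Annals of Mathematics*, 102:159–182, 1975.

M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.

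M. Charikar. Similarity estimation techniques from rounding algorithms. *STOC*, 2002.

R. Dudeja and D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. arXiv:2204.07526, 2022.

S. Garg, P. Kothari, P. Liu, and R. Raz. Memory-sample lower bounds for learning parity with noise. *RANDOM*, 2021.

S. Garg, R. Raz, and A. Tal. Extractor-based time-space lower bounds for learning. *STOC*, 2018.

N. Golowich, A. Rakhlin, and O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018.

Y. Plan and R. Vershynin. Robust 1-bit compressed sensing and sparse logistic regression: A convex programming approach. *IEEE Transactions on Information Theory*, 59, 2013.

R. Raz. A time-space lower bound for a large class of learning problems. *FOCS*, 2017.

O. Shamir. Distribution-specific hardness of learning neural networks. *JMLR*, 19, 2018.

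L. Song, S. Vempala, J. Wilmes, and B. Xie. On the complexity of learning neural networks. *NeurIPS*, 2017.

J. Steinhardt, G. Valiant, and S. Wager. Memory, communication, and statistical queries. *COLT*, 2016.

*An optimal memory lower bound for learning parity with noise.* arXiv:2612.49123.

*Sample–memory tradeoffs for one-pass learning with noisy labels.* arXiv:2612.50783.

## APPENDIX

## A RELEVANT LITERATURE

Our upper bound combines known tools. Sign sketches appear in Charikar (2002), and the linear reconstruction in Lemma 4.1 is standard in one-bit sensing (Plan & Vershynin, 2013). Learning after a random projection was studied by Arriaga & Vempala (2006), and used for distributed linear models by Acharya et al. (2019). Broadcasting sign sketches and then learning without consensus is the proposal of MAKA.

Interactive lower bounds are known for Gaussian mean estimation and sparse regression (Braverman et al., 2016). Dudeja & Hsu (2022) treat tensor PCA, non-Gaussian component analysis and certain generalized linear models. Steinhardt et al. (2016) relate a limit on the bits sent about each sample to statistical queries. We know of no earlier matching communication bounds for norm-bounded networks. Periodic ridge functions are established hard examples for statistical query and gradient methods (Song et al., 2017; Shamir, 2018).

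The closest results to Theorem 4.3 concern memory. From Raz (2017) and Garg et al. (2018) we borrow two ideas: using an extractor property, and stopping before a posterior becomes concentrated. For parities on $k$ bits with label bias $\delta$, Garg et al. (2021) proved a one-pass memory bound of order $k^2/\delta$ and conjectured $k^2/\delta^2$. The conjecture was recently proved, with an extension to extractor matrices (arXiv:2612.49123; see also arXiv:2612.50783).

A one-pass memory bound transfers to protocols in which each agent speaks once in a fixed order, since a streaming algorithm can store the board and the current agent's data. That simulation fails when agents return to their data arbitrarily often. Appendix D treats this case directly and does not use the memory theorems.

## B GENERALIZATION PERFORMANCE OF THE SKETCH: PROOFS OF LEMMA 4.1 AND THEOREM 4.2

*Proof of Lemma 4.1.* The case $f=0$ is trivial. Otherwise, rescale so that $\|W_1\|_F=1$ and the other norms have product at most one. The layers after $W_1$ then form a 1-Lipschitz map. Let $\Omega$ have rows $\omega_j^T$, and obtain $g$ by replacing $W_1$ with $V=\sqrt{\pi/(2P)}\,W_1\Omega^T$. Then $V\zeta(x)=W_1\hat x$, where

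$$\hat x=\frac{\sqrt{\pi/2}}P\sum_{j=1}^P\omega_j\operatorname{sign}\langle\omega_j,x\rangle.$$

The vector $\hat x$ has mean $x$ and covariance at most $\frac\pi{2P}I$. Hence

$$\mathbb E|g(\zeta(x))-f(x)|^2\le\mathbb E\|W_1(\hat x-x)\|^2\le\frac{\pi}{2P}.$$

The variable $\frac2\pi\|V\|_F^2=\frac1P\sum_j\|W_1\omega_j\|^2$ has mean one and variance at most $2/P$. Since $(8/\pi-1)^2>2$, Chebyshev's inequality gives $\Pr[\|V\|_F>2]\le1/P$. □

*Proof of Theorem 4.2.* Condition on $\Omega$. Rounding the labels changes the population loss by a constant that does not depend on the predictor. The loss is 3-Lipschitz for predictions in $[-2,2]$. Symmetrization, contraction and Proposition F.2 give

$$\mathbb E[\mathcal L(\hat f)\mid\Omega]\le\inf_{g'\in\mathcal F(2)}\mathcal L(g'\circ\zeta)+C\sqrt{L/N'}.\tag{2}$$

Fix $f\in\mathcal F(1)$, take $g$ from Lemma 4.1, and put $\Delta=g\circ\zeta-f$. Since $\mathcal L(0)\le1/2$, the infimum in (2) is at most $\mathcal L(g\circ\zeta)+\frac12\mathbb 1[g\notin\mathcal F(2)]$. Also,

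$$\mathcal L(g\circ\zeta)-\mathcal L(f)=\tfrac12\mathbb E\Delta(x)^2+\mathbb E[\Delta(x)(f(x)-y)].$$

The last term vanishes when $f(x)=\mathbb E[y\mid x]$. In general it is at most $2(\mathbb E\Delta^2)^{1/2}$. Averaging over $\Omega$ proves both cases. For the low-dimensional variant, take $g=f$. This function is 1-Lipschitz, so $|\Delta|\le1/N$. □

## C NOTATIONS AND TWO PROPERTIES OF THE HIDDEN KEY PROBLEM

Put $\ell=\log N$ and $\tau=N^{-4}$, and let $\rho$ be the uniform distribution on $\{\pm1\}^k$. Let $K$ be the largest even integer not exceeding $10^{-5}k/\ell$. Throughout, $C_0$ and $N$ are sufficiently large. In particular, $\alpha\le\pi/4$ and $7\alpha\sqrt K\le\pi/2$. For all $w$ and $z$,

$$\mathbb E_{w'\sim\rho}h_{w'}(z)=\mathbb E_{z'\sim\rho}h_w(z')=\cos^k\alpha\in[0,\tau].\tag{3}$$

The first property says that a spread-out distribution of keys predicts almost no input.

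**Lemma C.1.** *If $\nu$ is a probability distribution with $\nu\le e^{k/8}\rho$, then*

$$\rho\{z:|\mathbb E_{w\sim\nu}h_w(z)|>\tau\}\le e^{-k/8}.$$

*Consequently, every $f$ with $|f|\le1$ satisfies $\rho\{w:|\langle f,h_w\rangle|>2\tau\}\le2e^{-k/8}$.*

*Proof.* Let $u=d\nu/d\rho$, and let $\mathsf T$ be the operator in Proposition F.1. Since $e^{\mathrm i\alpha w_jz_j}=\cos\alpha+\mathrm iw_jz_j\sin\alpha$,

$$\mathbb E_\nu e^{\mathrm i\alpha\langle w,z\rangle}=(\cos\alpha)^k\,(\mathsf T_{\mathrm i\tan\alpha}u)(z).$$

Apply that proposition with $a=1/\cos^2\alpha$ and $a'=1/\sin^2\alpha$. From $\mathbb Eu=1$ and $u\le e^{k/8}$ we get $\|u\|_a^{a'}\le e^{k/8}$. Moreover, $(\cos\alpha)^{ka'}\le e^{-k/2}$ and $\tau^{-a'}\le e^{8\ell/\alpha^2}\le e^{k/4}$. Markov's inequality for the $a'$-th moment proves the first claim.

Suppose that $\{w:\langle f,h_w\rangle>2\tau\}$ had measure at least $e^{-k/8}$. Taking $\nu$ uniform on this set would give $2\tau<\tau+e^{-k/8}$, which is false. The same argument applies to $-f$. □

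The second property gives cancellation simultaneously over all subsets of a typical dataset. Call a finite family $(z_i)$ *regular* if, for every vector $(y_i)$ with entries in $\{0,\pm1\}$,

$$\rho\Big\{w:\Big|\sum_iy_ih_w(z_i)\Big|>7\sqrt{K\|y\|_0}\Big\}\le e^{-K}.$$

Here $\|y\|_0$ counts the nonzero entries. Subfamilies of a regular family are regular.

**Lemma C.2.** *A family of $N$ independent uniform points is regular with probability at least $1-e^{-K}$.*

*Proof.* For $v\in\mathbb Z^N$ with $\|v\|_1\le K$, let $u(v)$ count the entries equal to $\pm1$. Put $V_j=\sum_iv_iz_{ij}$ and

$$\varphi(v)=\mathbb E_w\exp\Big(\mathrm i\alpha\Big\langle w,\sum_iv_iz_i\Big\rangle\Big)=\prod_{j=1}^k\cos(\alpha V_j).$$

We first show that, with the stated probability, $|\varphi(v)|\le N^{-u(v)}$ for all such $v$.

Fix $v$ with $u=u(v)\ge1$. Obtain $V_j'$ from $V_j$ by redrawing the $u$ signs whose coefficients are $\pm1$. Then $\Delta=V_j-V_j'$ is a sum of $2u$ independent uniform signs. The Paley–Zygmund inequality gives $\Pr[\Delta^2\ge u]\ge1/12$, and Markov's inequality gives $\Pr[\Delta^2>48u]\le1/24$. Because $7\alpha\sqrt u\le\pi/2$, we have $|\sin\alpha\Delta|\ge2\alpha\sqrt u/\pi$ with probability at least $1/24$. As $|\sin\alpha\Delta|\le|\sin\alpha V_j|+|\sin\alpha V_j'|$, it follows that

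$$\Pr\big[|\sin\alpha V_j|\ge\alpha\sqrt u/\pi\big]\ge1/48.$$

The $V_j$ are independent. By Chernoff's bound, at least $k/96$ of them have this property, except with probability $e^{-k/384}$. In that case

$$|\varphi(v)|\le\exp\big(-k\alpha^2u/(192\pi^2)\big)\le N^{-u}.$$

There are at most $(2N+1)^K\le e^{2K\ell}$ vectors $v$, and $e^{2K\ell-k/384}\le e^{-K}$. This proves the bound on $\varphi$.

Assume that bound, and let $r=\|y\|_0\ge1$. Expand $\mathbb E_w(\sum_iy_ih_w(z_i))^K$ over index sequences, writing each cosine as an average of two exponentials. A sequence in which exactly $u$ indices occur once contributes at most $N^{-u}$ in absolute value. These indices and their positions can be chosen in at most $\binom KuN^u$ ways.

The other positions use at most $K/2$ distinct indices. They can be filled in at most $\binom r{K/2}(K/2)^K$ ways if $r\ge K/2$, and in at most $r^K$ ways otherwise. Both counts are at most $(erK/2)^{K/2}$. Summing over $u$ bounds the moment by $(2erK)^{K/2}$. Markov's inequality finishes the proof, since $e\sqrt{2e}<7$. □

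## D LOWER BOUND FOR INTERACTIVE PROTOCOLS: PROOF OF THEOREM 4.3

Put $\beta_j=2^jk/40$, and let $J\ge0$ be the least integer with $\beta_J\ge B+K$. Define

$$t=\frac K{3000\,\ell},\qquad D=7\sqrt{2^JK}.$$

We have $J\le3\ell$ and $2^JK\le(B+k)/\ell$, and $t$ is of order $k/\ell^2$. Condition (1) gives $\delta\sqrt{nk}\le\sqrt{c_0}\,k/\ell^3$ and $\delta^2(B+k)\le2c_0k^2/\ell^6$. For small $c_0$ and large $C_0$, therefore,

$$t\ge\ell,\qquad n\delta^2\le k,\qquad3(J+3)\delta\sqrt{nk}\le t,\qquad\delta(D+2)\ell+2\le t.\tag{4}$$

We use the following definitions.

- A *block* is a list $X=(z_i,y_i)_{i\in[n]}$ with $z_i\in\{\pm1\}^k$ and $y_i\in\{0,\pm1\}$. A zero represents an erased label. Write $\xi_i(w)=y_ih_w(z_i)$ and $Z_w^\theta(X)=\prod_i(1+\theta\xi_i(w))$.
- A block is *$j$-flat* if $|\sum_i\xi_i(w)|\le3j\sqrt{nk}$ for every $w$.
- A *source* is a distribution $\mu$ on blocks. Write $R_\mu^\theta(w)=\mathbb E_\mu Z_w^\theta(X)$.
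- A source has *cost at most $b$* if $\mu(z,y)\le e^b\rho^{\otimes n}(z)\lambda(y)$ for some distribution $\lambda$ on label vectors.

For $|u|\le1/2$ we have $|\log(1+u)-u|\le u^2$. By (4), every $(J+2)$-flat block satisfies

$$e^{-t}\le Z_w^\theta(X)\le e^t\qquad\text{for all }w\text{ and all }0\le\theta\le\delta.\tag{5}$$

The same bounds hold for $R_\mu^\theta$ when $\mu$ is supported on such blocks. The next proposition extends them, for most keys, to a product over many sources.

**Proposition D.1.** *Let $0\le j\le J$ and $0\le\theta\le\delta$. Let $(\mu_m)$ be at most $M$ sources supported on $(J+1-j)$-flat blocks, with costs at most $b_m$, where $\sum_mb_m\le\beta_j$. Draw independent blocks from these sources, and put*

$$\varepsilon=e^{-K}+\Pr[\text{their inputs do not form a regular family}].$$

*Then*

$$\rho\Big\{w:\Big|\sum_m\log R_{\mu_m}^\theta(w)\Big|>t\Big\}\le e^{340(j+1)t}\,\varepsilon.$$

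*Proof.* We use induction on $j$. The argument below also covers $j=0$, where it does not invoke the induction hypothesis. Put $\Gamma=e^{340jt}$.

**Step 1: Erasing labels.** Fix $s\in[0,1-1/N]$. Under $\mathbb P_m$, draw $X_m\sim\mu_m$ and an independent set $I_m\subseteq[n]$ that contains each index independently with probability $s$. Let $\tilde X_m$ be $X_m$ with the labels outside $I_m$ erased. Define

$$R_m(w)=\mathbb E_{\mathbb P_m}Z_w^\theta(\tilde X_m)=R_{\mu_m}^{s\theta}(w),\qquad\frac{d\mathbb Q_{m,w}}{d\mathbb P_m}=\frac{Z_w^\theta(\tilde X_m)}{R_m(w)}.$$

Let $\xi_{m,i}$ refer to the original block $X_m$. Differentiating $\prod_i(1+s\theta\xi_{m,i})$ gives

$$\frac d{ds}\sum_m\log R_{\mu_m}^{s\theta}(w)=\frac{\theta\,G_s(w)}{1-s},\qquad G_s(w):=\sum_m\mathbb E_{\mathbb Q_{m,w}}\sum_{i\notin I_m}\xi_{m,i}(w).\tag{6}$$

Let $T=\{w:G_s(w)>D+2\}$. Steps 2–4 prove that

$$\rho(T)\le329N^2e^{330t}\,\Gamma\varepsilon.\tag{7}$$

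We may assume $\rho(T)>e^{-K}$. Under $\mathbb Q$, draw $w$ uniformly from $T$ and then draw the pairs $(X_m,I_m)\sim\mathbb Q_{m,w}$ independently. Also let $\mathbb P=\rho\otimes\bigotimes_m\mathbb P_m$. Under $\mathbb P$, the key is independent of everything else.

**Step 2: Only the hits matter.** Under $\mathbb Q$, the conditional law of $w$ given $(X_m,I_m)$ is

$$\nu_m(w)\propto\mathbb 1[w\in T]\,Z_w^\theta(\tilde X_m)/R_m(w).$$

This formula depends only on $I_m$ and the samples indexed by $I_m$. Let $\mathcal G_m$ be the event that $\tilde X_m$ is $(J+2-j)$-flat. It depends on the same variables. On $\mathcal G_m$, (5) gives

$$\nu_m\le e^{K+4t}\rho\le e^{k/8}\rho,\qquad d\mathbb Q_{m,w}/d\mathbb P_m\le e^{2t}.\tag{8}$$

Define the *hits* and their total contribution by

$$H_m=\{i\notin I_m:|\mathbb E_{w'\sim\nu_m}h_{w'}(z_{m,i})|>\tau\},\qquad Y=\sum_m\sum_{i\in H_m}\xi_{m,i}(w).$$

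Given $(X_m,I_m)$, each index outside $I_m\cup H_m$ has $|\mathbb E_{\mathbb Q}[\xi_{m,i}(w)\mid X_m,I_m]|\le\tau$. Hence

$$\mathbb E_{\mathbb Q}Y\ge\mathbb E_{\mathbb Q}G_s(w)-N\tau>D+2-N^{-3}.\tag{9}$$

**Step 3: The hits have short descriptions.** Put $r_m=\lfloor20b_m/k\rfloor$. If $\mathcal G_m$ holds and $|H_m|\le r_m$, let the *report* $O_m$ be the list $((z_{m,i},y_{m,i}))_{i\in H_m}$, without the indices. Otherwise put $O_m=\perp$. Call a value $o\ne\perp$ *valid* if $r_m=0$ or $\mathbb P_m(O_m=o)\ge e^{-2kr_m}$. A report can fail to be valid in three ways.

(i) *The event $\mathcal G_m$ fails.* Given $w$ and $X_m$, the events $i\in I_m$ are independent under $\mathbb Q$. Their probabilities are $s(1+\theta\xi_{m,i}(w))/(1+s\theta\xi_{m,i}(w))$, each within $\delta$ of $s$. For any $w'$, the conditional mean of $\sum_{i\in I_m}\xi_{m,i}(w')$ is therefore at most $3(J+1-j)\sqrt{nk}+n\delta$ in absolute value, and $n\delta\le\sqrt{nk}$. By Hoeffding's inequality, a deviation above $\sqrt{nk}$ has probability at most $2e^{-2k}$. A union bound over $w'$ gives $\mathbb Q(\mathcal G_m^c)\le e^{-k}$.

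(ii) *There are too many hits.* Replace $\mu_m$ by the reference law $\rho^{\otimes n}\otimes\lambda$ from its cost bound. Condition on the labels, on $I_m$, and on the inputs indexed by $I_m$. The other inputs are independent and uniform. On $\mathcal G_m$, each is a hit with probability at most $e^{-k/8}$, by (8) and Lemma C.1. Returning to $\mu_m$,

$$\mathbb P_m(\mathcal G_m,\ |H_m|>r_m)\le e^{b_m}(ne^{-k/8})^{r_m+1}\le e^{b_m-(r_m+1)k/10}\le e^{-k/20}.$$

(iii) *The list is too unlikely.* For $r_m\ge1$ there are at most $(4\cdot2^k)^{r_m}\le e^{kr_m}$ possible lists. Those that are not valid have total $\mathbb P_m$-probability at most $e^{-k}$.

By (8), a report fails to be valid with $\mathbb Q$-probability at most $e^{-k}+e^{2t}(e^{-k/20}+e^{-k})\le N^{-3}$. Since $|Y|\le N$, (9) implies that, with $\mathbb Q$-probability at least $1/N$, all reports are valid and $Y>D$.

Number the sources with $r_m\ge1$ as $1,\dots,M'$. Valid reports of the other sources are empty. Let $\mathcal A$ be the event that $O_1,\dots,O_{M'}$ are valid and that the sum of $yh_w(z)$ over their listed pairs exceeds $D$. Then

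$$\mathbb Q(\mathcal A)\ge1/N,\qquad\mathbb P(\mathcal A)\le\varepsilon.\tag{10}$$

The second inequality follows from the definition of regularity, because at most $\sum_mr_m\le2^J$ samples are listed and $w$ is independent of the data under $\mathbb P$.

If $j=0$, every $r_m$ is zero, so $\mathcal A$ is empty. This contradicts (10). Thus $\rho(T)\le e^{-K}$, and (7) holds. From now on assume $j\ge1$.

**Step 4: Revealing the hits leaves the key hidden.** For $m\le M'$ and a valid $o$, let $\mu_m^o$ be the law of $\tilde X_m$ under $\mathbb P_m(\,\cdot\mid O_m=o)$. This source is supported on $(J+2-j)$-flat blocks. Independent erasure preserves the cost bound, so its cost is at most $b_m+2kr_m\le41b_m$. For valid reports, put

$$\Lambda_i=\prod_{m\le i}\frac{R^\theta_{\mu_m^{O_m}}(w)}{R_m(w)},\qquad\Lambda_0=1.$$

Each factor is at most $e^{2t}$, by (5). By the definition of $\mathbb Q$,

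$$\mathbb Q(w,o_1,\dots,o_i)=\frac{\mathbb 1[w\in T]}{\rho(T)}\,\Lambda_i\,\mathbb P(w,o_1,\dots,o_i).\tag{11}$$

Let $\mathcal A_i$ be the event that $O_1,\dots,O_i$ are valid and $i$ is the first index with $\Lambda_i>e^{328t}$. On this event $\Lambda_i\le e^{330t}$. We claim that

$$\mathbb P(\mathcal A_i)\le328\,\Gamma\varepsilon.\tag{12}$$

Partition $[i]$ as follows. Each source with $b_m>\beta_j/164$ forms a *heavy* singleton. Pack the rest greedily into *light* groups, closing a group as soon as its total $b_m$ exceeds $\beta_j/164$. There are at most 164 groups in all. Each light group has $\sum41b_m\le41\beta_j/82=\beta_{j-1}$.

If $\Lambda_i>e^{328t}$, then in some group the product of the numerators exceeds $e^t$, or the product of the denominators is below $e^{-t}$. By (5), this cannot happen for a heavy singleton. For a light group we apply the induction hypothesis twice.

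- For the denominators, apply it to the sources $\mu_m$ with parameter $s\theta$. The probability is at most $\Gamma\varepsilon$.
- For the numerators, condition under $\mathbb P$ on valid reports of the group. The key is still uniform, and the blocks $\tilde X_m$ are independent with laws $\mu_m^{O_m}$. The conditional probability is at most $\Gamma\big(e^{-K}+\mathbb P(\text{the group's inputs are not regular}\mid\text{reports})\big)$. Erasure does not change the inputs, so averaging over the valid reports gives at most $\Gamma\varepsilon$.

A union bound proves (12). Now $\mathcal A$ is covered by $\mathcal A\cap\{\Lambda_{M'}\le e^{328t}\}$ and the events $\mathcal A_i$. By (10)–(12),

$$\frac{\rho(T)}N\le\rho(T)\,\mathbb Q(\mathcal A)\le e^{328t}\varepsilon+328Ne^{330t}\,\Gamma\varepsilon.$$

This proves (7). The same argument with $-Y$ in place of $Y$ bounds $\rho\{G_s<-D-2\}$.

**Step 5: Integration.** For every $s\in[0,1]$, the derivative on the left of (6) is at most $N\theta/(1-\theta)\le N$ in absolute value. The interval $[1-1/N,1]$ therefore contributes at most one to its integral. Let $\kappa(w)$ be the Lebesgue measure of $\{s\in[0,1-1/N]:|G_s(w)|>D+2\}$. Using $R^0_{\mu_m}=1$, $|G_s|\le N$ and (4), we obtain

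$$\Big|\sum_m\log R_{\mu_m}^\theta(w)\Big|\le\delta(D+2)\ell+1+N^2\kappa(w)\le t-1+N^2\kappa(w).$$

The left side can exceed $t$ only if $\kappa(w)>N^{-2}$. By Fubini's theorem, Markov's inequality and (7), this has probability at most $658N^4e^{330t}\Gamma\varepsilon\le e^{340t}\Gamma\varepsilon$. □

*Proof of Theorem 4.3.* Fix the seed and pad the transcript to exactly $B$ bits. Let $\mathcal D_w$ be the law of an agent's block under key $w$. Let $\mathcal D_0$ be the law with independent uniform inputs and uniform $\pm1$ labels. Then $d\mathcal D_w/d\mathcal D_0=Z_w^\delta$.

Under either law, $\sum_i\xi_i(w')$ has mean at most $n\delta\le\sqrt{nk}$ in absolute value. Hoeffding's inequality and a union bound over $w'$ show that a block is 1-flat except with probability $e^{-k}$.

For a transcript prefix $v$, let $F_{m,v}$ be the set of 1-flat blocks consistent with the bits that agent $m$ wrote in $v$. Put $\operatorname{wt}(v)=\prod_m\mathcal D_0(F_{m,v})$, and ignore prefixes of weight zero. The weights of the prefixes of any given length sum to at most one. The sources $\mu_{m,v}=\mathcal D_0(\,\cdot\mid F_{m,v})$ have total cost at most $-\log\operatorname{wt}(v)$. With $R_v=\prod_mR_{\mu_{m,v}}^\delta$, we have

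$$\Pr[\text{all blocks are 1-flat and the transcript begins with }v\mid w]=\operatorname{wt}(v)R_v(w).\tag{13}$$

Fix a length. The prefixes of weight below $e^{-B-K}$ have total weight at most $e^{-K}$. Proposition D.1 with $j=J$ applies to all the others. Their probabilities of irregular inputs, weighted by $\operatorname{wt}(v)$, sum to at most $e^{-K}$ by Lemma C.2. Thus

$$\sum_v\operatorname{wt}(v)\,\rho\{R_v>e^t\}\le3e^{340(J+1)t-K}.\tag{14}$$

At the empty prefix, $R_v\le(1-e^{-k})^{-M}\le e^t$. Each bit changes only one factor of $R_v$. By (5), the first prefix with $R_v(w)>e^t$ therefore has $R_v(w)\le e^{3t}$. By (13) and (14), the probability that all blocks are 1-flat and such a prefix occurs is at most

$$3Be^{3t+340(J+1)t-K}\le3N^2e^{-K/2}.$$

Finally, consider a full transcript $v$ and a key with $R_v(w)\le e^t$. Let $m$ be the agent that outputs $\hat f$. The joint probability of this key, this transcript, the block $X_m=X$, and all blocks being 1-flat is

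$$\rho(w)\operatorname{wt}(v)\,\mu_{m,v}(X)\,\frac{Z_w^\delta(X)R_v(w)}{R_{\mu_{m,v}}^\delta(w)}\le e^{3t}\rho(w)\operatorname{wt}(v)\,\mu_{m,v}(X).$$

The output is determined by $(v,X)$, so the second claim of Lemma C.1 applies to the sum over $w$. Collecting all cases,

$$\mathbb E|\langle\hat f,h_w\rangle|\le2\tau+Me^{-k}+3N^2e^{-K/2}+2e^{3t-k/8}\le N^{-3}.\qquad\square$$

## E COMMUNICATION REQUIREMENTS OF RELU NETWORKS: PROOFS OF THEOREM 4.4 AND COROLLARY 1

For $C_0\ell^3\le k\le d-1$, embed the cube in the sphere by $x(z)=(z/\sqrt k,1,0,\dots,0)/\sqrt2$. Put $\gamma=\sqrt{2000\,\ell}$ and $A=9\gamma^3\sqrt k$.

**Lemma E.1.** *There are functions $g_w:\{\pm1\}^k\to[-1,1]$ with $\rho\{g_w\ne h_w\}\le N^{-10}$ and $\langle1+g_w,h_w\rangle\ge1/3$, such that every finite average of functions $(1+g_w)/A$ agrees on the embedded cube with a member of $\mathcal F(1)$.*

*Proof.* Put $U=\lfloor\gamma\sqrt k\rfloor\le k$, $\phi(u)=\cos(\alpha\min\{|u|,U\})$, and $g_w(z)=\phi(\langle w,z\rangle)$. Hoeffding's inequality gives $\rho\{g_w\ne h_w\}\le2e^{-\gamma^2/2}\le N^{-10}$. Also, $\langle h_w,h_w\rangle=(1+\cos^k2\alpha)/2\ge1/2$. Together with (3), this gives the inner product bound.

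For integer $u$,

$$1+\phi(u)=1+\phi(-U)+\sum_{j=-U}^Ua_j\sigma(u-j),\qquad a_j=\phi(j+1)-2\phi(j)+\phi(j-1).$$

Here $|a_j|\le\alpha^2$ for $|j|<U$, and $|a_{\pm U}|\le\alpha$. The quantity $\langle w,z\rangle-j$ is the inner product of $x(z)$ with $\sqrt2(\sqrt k\,w,-j,0,\dots,0)$, a vector of norm at most $2k$. The constant one is $\sigma(\sqrt2x_{k+1})$. Hence $1+g_w$ has the form $\sum_ib_i\sigma(\langle v_i,x\rangle)$ with

$$\sum_i|b_i|\,\|v_i\|\le2\sqrt2+2k(2U\alpha^2+2\alpha)\le A.$$

For an average of functions $(1+g_w)/A$, this sum is at most one. Rescaling each unit so that $|b_i|=\|v_i\|$ makes the product of the two Frobenius norms equal to the sum. The function is nonnegative on the cube, so appending $L-2$ scalar layers of weight one leaves it unchanged there. □

*Proof of Theorem 4.4.* **Upper bound.** There are three options.

- Each agent learns from its own $N'=n$ samples, using (2) with $\zeta$ the identity.
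- The agents run Algorithm 1 with $N'=\min\{N,\lfloor(B/3)^{1/(1+p)}\rfloor\}$ and $P=\lceil(N')^p\rceil$.
- The agents run the low-dimensional variant with $N'=\min\{N,\lfloor B/(Cd\ell)\rfloor\}$.

Each option with $N'\ge1$ respects the budget and has excess risk at most $C\sqrt{L/N'}$. The best one has $N'\ge cN_\star/\ell$.

**Lower bound.** If $N_\star=N$, give all the data to one agent, who can simulate any protocol with $B=0$. In every case we may therefore assume

$$n\le N_\star\le N,\qquad B\le N_\star\min\{d,N_\star^p\}\le N^2.$$

Enlarge $C_0$ so that $C_0^2\ge8/c_0$, and set

$$k_1=\lceil C_0\ell^3\sqrt{N_\star}\rceil,\qquad k=\min\big\{d-1,\ \max\{k_1,\lfloor N_\star^p\rfloor\}\big\}.$$

Then $C_0\ell^3\le k\le N$ and $B\le2kN_\star$. Theorem 4.3 applies to every bias

$$\delta\le\delta_\star:=\sqrt{\frac{c_0k}{2\ell^6N_\star}}.$$

Note that $\delta_\star\le1/2$ for large $N$, since $k\le2C_0\ell^3N_\star$.

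Take the inputs uniform on the embedded cube. Fix any agent and clip its output $\hat f$ to $[-1,1]$, which does not increase the loss. It suffices to bound the excess risk on average over random keys.

*Case 1: $k\le k_1$.* This always holds when $p=1/2$. Put $q=\lceil k_1/k\rceil$, so that $k_1\le qk\le2k_1$. Draw independent keys $w_1,\dots,w_q$, and let the labels be signs with mean

$$f=\frac1{qA}\sum_{i=1}^q(1+g_{w_i}).$$

By Lemma E.1 this model is well specified, so it is allowed in both settings. Let $\bar f$ be the same expression with $h$ in place of $g$. The datasets generated by $f$ and $\bar f$ can be coupled to agree except with probability $Nq\cdot N^{-10}\le N^{-8}$.

Fix $i$ and all keys other than $w_i$. Then $\bar f=b+\frac\delta2h_{w_i}$, where $b$ is a known function with values in $[0,1/2]$ and $\delta=2/(qA)$. Since $A^2\ge k$, we have $\delta^2\le4k/k_1^2\le\delta_\star^2$. An agent can turn a hidden key sample of bias $\delta$ into a sample with mean $\bar f$. It keeps the label with probability $1/2$, and otherwise draws a sign with mean $2b(z)$. Theorem 4.3 and the coupling thus give

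$$\mathbb E|\langle\hat f,h_{w_i}\rangle|\le2N^{-3}\qquad\text{for every }i.$$

Let $u=\sum_ih_{w_i}$. By (3), $\mathbb E\langle u,u\rangle\le q+q^2\tau^2\le2q$. The terms of $\mathbb E\langle f,u\rangle$ with different indices are nonnegative, again by (3). Lemma E.1 therefore gives $\mathbb E\langle f,u\rangle\ge1/(3A)$, and

$$\mathbb E\langle f-\hat f,u\rangle\ge\frac1{3A}-2qN^{-3}\ge\frac1{4A}.$$

By the Cauchy–Schwarz inequality, the expected excess risk is

$$\tfrac12\mathbb E\langle f-\hat f,f-\hat f\rangle\ge\frac1{64qA^2}\ge\frac c{\ell^6\sqrt{N_\star}}.$$

*Case 2: $k>k_1$.* Here $p=1$. Use the hidden key distribution itself, with $\delta=\delta_\star$. Every function $f$ satisfies

$$\mathcal L(f)-\mathcal L(0)=\tfrac12\langle f,f\rangle-\delta\langle f,h_w\rangle.$$

For $\hat f$, the expectation of this quantity is at least $-\delta N^{-3}$. Put $\eta=\min\{1/A,\delta/12\}$. By Lemma E.1, the function $\eta(1+g_w)$ is realized in $\mathcal F(1)$. For it, the quantity is at most $2\eta^2-\delta\eta/3\le-\delta\eta/6$. As $\eta\ge1/N$, the expected excess risk is at least $\delta\eta/7$. Finally,

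$$\frac\delta A\ge\frac c{\ell^{9/2}\sqrt{N_\star}},\qquad\delta^2\ge\frac{c_0k_1}{2\ell^6N_\star}\ge\frac c{\ell^3\sqrt{N_\star}}.$$

This proves the lower bound. □

*Proof of Corollary 1.* For the upper bound, apply Theorem 4.2 with $N'=N$, using either $P=\lceil N^p\rceil$ or the low-dimensional variant. Conversely, if $\mathcal E_p\le a/\sqrt N$, then Theorem 4.4 gives $N_\star\ge cN/(a^2\ell^{12})$. The assumption on $M$ makes this larger than $n$. Hence $\max\{B/d,B^{1/(1+p)}\}\ge cN/(a^2\ell^{12})$, which gives the stated bound on $B$. □

*Proof of the hinge loss claim in Remark 1.* The hinge loss is nonnegative and 1-Lipschitz, and it equals one at the zero predictor. The agnostic part of Appendix B therefore applies, with no label rounding.

For the lower bound, choose $k$ as above and use a single key with bias $\delta_\star$. Clipping does not increase the hinge loss, and a function with $|f|\le1$ has risk $1-\delta_\star\langle f,h_w\rangle$. Comparing with $(1+g_w)/A$ gives expected excess risk at least

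$$\delta_\star\Big(\frac1{3A}-N^{-3}\Big)\ge\frac c{\ell^{9/2}\sqrt{N_\star}}.\qquad\square$$

## F INEQUALITIES USED

Besides textbook inequalities, the proofs use two published results.

**Proposition F.1 (Beckner, 1975).** *For $\vartheta\in\mathbb C$, let $\mathsf T_\vartheta$ be the linear operator on functions on $\{\pm1\}^k$ that multiplies the monomial $\prod_{j\in S}z_j$ by $\vartheta^{|S|}$. If $1<a\le2$ and $1/a+1/a'=1$, then*

$$\|\mathsf T_{\mathrm i\sqrt{a-1}}\,u\|_{a'}\le\|u\|_a$$

*for every $u:\{\pm1\}^k\to\mathbb C$, where the norms are taken under the uniform distribution.*

**Proposition F.2 (Golowich et al., 2018, Theorem 1).** *For unit vectors $x_1,\dots,x_m$ in any dimension and independent uniform signs $\epsilon_i$,*

$$\mathbb E\sup_{f\in\mathcal F(r)}\frac1m\sum_{i=1}^m\epsilon_if(x_i)\le\frac{r\,(\sqrt{2L\log2}+1)}{\sqrt m}.$$
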